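# Counting Switch Points and Torque Oscillations of Time-optimal Trajectories Along a Specified Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Numerical Integration (*NI*) method for time-optimal motion along a specified path relies on the finiteness of its switch points. This letter determines how many there can be. We consider a traversable path with $m$ torque and velocity constraints that are affine in $\ddot s$ and $\dot s^2$ and that bound $\ddot s$ on both sides. For polynomial coefficients of degree at most $d$, the optimal trajectory has at most $18m^2d$ switch points. For $m\ge6$ and $d\ge5$ this order is attained, already by decoupled joints with acceleration limits and nonzero end speeds. Each torque oscillates much less: for fixed $d$, it crosses any level only $O(m\log^*m)$ times, and its total variation is $O(m\log^*m)$ times its range. Linear growth in $m$ does occur. The upper bounds extend to analytic coefficients, with $d$ replaced by a zero count. No genericity is assumed, so zero-inertia points of any order and singular arcs are covered.

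## I. Introduction

In decoupled motion planning, a geometric path is chosen first and is then timed in the plane $(s,\dot s)$. The *NI* method [1], [2] builds the fastest timing from accelerating and decelerating curves joined at switch points. These points were classified in [3], zero-inertia points were treated in [4], [5], and velocity limits were added in [6]. Methods based on convex optimization [7] or reachability [8], [9] avoid switch points by working on a grid, and so solve an approximation.

Shin and McKay [2] gave a qualitative finiteness argument for the switch points. Shen, Zhang and Fang [10] use this finiteness to analyze *NI* under velocity limits, and the completeness proof in [11] uses it too. In [10] it is also the reason given for expecting no severe chattering. Yet finiteness bounds neither the work of an exact method nor the oscillation of an actuator. We know of no earlier sharp count of switch points, and of no bound on the variation of the optimal torques. Sussmann's results on planar analytic systems [12] are likewise qualitative.

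In experiments most switch points are zero-inertia points [5]. With $m$ polynomial constraints of degree $d$ there are at most $md$ isolated points of this kind, which suggests a linear count. The worst case turns out to be quadratic, while the oscillation of each torque stays almost linear.

Under assumptions (A1)–(A3) below, and for polynomial coefficients, the contributions are as follows.

1. The worst-case number of switch points is $\Theta(m^2d)$ for $m\ge 6$, $d\ge5$ (*Properties 3 and 6*).
2. For fixed $d$, every torque crosses every level $O(m\log^*m)$ times (*Property 4*). For $d\ge5$, $\Omega(md)$ crossings can occur (*Property 6*).
3. The same upper bound controls the relative total variation of each torque and the number of times each actuator saturates (*Property 5*).

Several ingredients are borrowed. The existence of a greatest profile is known [9], [13], and *Property 2* is a form of the classical bang-bang principle. Bounding crossings by tangencies is Khovanskii's idea [14]. Taking envelopes along one moving line follows Atallah's treatment of moving convex hulls [15], for which quadratic examples are given in [16]. Envelope bounds alone do not prove *Property 4*, because a trajectory could recross one envelope piece after each of its quadratically many switch points. The main step shows that optimality rules out the resulting oscillation.

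Section II fixes the setting. Section III proves the upper bounds, Section IV constructs the worst case, and Section V concludes.

## II. Problem and Notations

### A. Time-optimal Path-constrained Trajectory Planning

Let $s\in[0,1]$ and $x(s)=\dot s^2$, so that $x'=dx/ds=2\ddot s$. As in [5], [10], the constraints are

$$g_i(s,x,x')=a_i(s)x'+b_i(s)x+c_i(s)\le0,\qquad i=1,\dots,m. \tag{1}$$

We call $w_i=(a_i,b_i,c_i)$ a *row*. Velocity limits are rows with $a_i\equiv0$. A *profile* is an absolutely continuous $x\ge0$ that has prescribed end values and satisfies (1) almost everywhere. Its travel time is $\int_0^1x^{-1/2}ds$. We assume throughout:

- **(A1)** The coefficients are real analytic on a neighborhood of $[0,1]$.
- **(A2)** At each $s$, some $a_i(s)$ is positive and some $a_j(s)$ is negative.
- **(A3)** Some profile has finite travel time.

Assumption (A2) holds on a regular path with two-sided torque limits, since the inertia matrix is invertible. From now on $x$ denotes the optimal profile, which exists by *Property 1*.

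### B. Notations

*Regular interval.* For each row, take the zeros of $a_i$, or those of $b_i$ if $a_i\equiv0$. Here and below, identically zero functions contribute no zeros. The resulting finite set is $E_0$. An open subinterval of $(0,1)\setminus E_0$ is called regular.

*$\alpha,\beta,V$.* On a regular interval put $f_i(s,\xi)=-(b_i\xi+c_i)/a_i$ and

$$\alpha=\max_{a_i<0}f_i,\qquad \beta=\min_{a_i>0}f_i .$$

A row with $a_k\equiv0$ and $b_k>0$ is a *ceiling* $x\le V_k=-c_k/b_k$. Let $V$ be the least ceiling, or $+\infty$ if there is none. Any other row with $a_k\equiv0$ holds for every function above $x$, and we discard it on that interval. The remaining constraints are

$$\alpha(s,x)\le x'\le\beta(s,x),\qquad x\le V. \tag{2}$$

*Admissible point.* A point $(s,\xi)$ with $\alpha(s,\xi)\le\beta(s,\xi)$ and $\xi\le V(s)$. Since $\alpha$ is convex and $\beta$ is concave in $\xi$, the admissible heights at each $s$ form an interval.

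*Switch points.* A *phase* is an interval on which one of the equations $x'=\beta$, $x'=\alpha$, $x=V$ holds almost everywhere. Partition $[0,1]$ into as few phases as possible. The interior division points are the switch points.

*Output.* A function $\tau=a_0x'+b_0x+c_0$ with analytic coefficients, such as a torque or a joint acceleration. Its crossing number $\operatorname{cr}(\tau,\ell)$ is the supremum of those $k$ for which $\tau-\ell$ has strictly alternating signs at points $s_0<\dots<s_k$. These points, and those defining the total variation, are points of $(0,1)$ where $x$ is differentiable.

*Zero bound $Z$.* Write

$$w_i\times w_j=(U_{ij},N_{ij},D_{ij}),\qquad \Delta_{ijk}=\det(w_i,w_j,w_k),$$

$$T_{ij}=N_{ij}'D_{ij}-N_{ij}D_{ij}'-U_{ij}D_{ij}.$$

Where $D_{ij}\ne0$, rows $i$ and $j$ are both tight at height $X_{ij}=N_{ij}/D_{ij}$ and slope $U_{ij}/D_{ij}$. Hence

$$g_i(s,X_{ij},X_{ij}')=a_iT_{ij}/D_{ij}^2 . \tag{3}$$

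An integer $Z\ge1$ is a zero bound if each of $a_i,b_i,c_i,U_{ij},N_{ij},D_{ij},T_{ij},\Delta_{ijk}$ vanishes identically or has at most $Z$ zeros in $[0,1]$. It is a zero bound *for $\tau$* if this remains true, for every $\ell$, after adjoining the row $(a_0,b_0,c_0-\ell)$.

For polynomials of degree at most $d$, with $d\ge1$, we may take $Z=4d$. Under (A1) a finite $Z$ always exists. Indeed, all these functions lie in one finite-dimensional space of analytic functions. Its nonzero members have boundedly many zeros in $[0,1]$, by compactness of its unit sphere and Hurwitz's theorem.

*$\lambda_t(m)$.* The maximal length of a sequence over $m$ symbols with no equal neighbors and no alternating subsequence $j,k,j,k,\dots$ of length $t+2$. For fixed $t$ one has $\lambda_t(m)=O(m\log^*m)$, where $\log^*$ is the iterated logarithm. See [17] for this bound and sharper ones. We put

$$\Lambda=Z\min\{m^2,\lambda_{4Z}(m)\}\ \ge\ mZ\ \ge\ 2 .$$

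## III. Properties

*Properties 1–2* are basic tools and are proved in the Appendix. *Properties 3–5* are the upper bounds.

### A. Properties of the Optimal Profile

**Property 1.** *There is a pointwise greatest profile $x$. It is Lipschitz and is the unique time-optimal profile. On a regular interval:*

*(a) If a Lipschitz function $z$ satisfies (2) on $[s_1,s_2]$ and $z\le x$ at both ends, then $z\le x$ on $[s_1,s_2]$.*

*(b) Suppose a $C^1$ curve $\Gamma$ meets $x$ at $s_0$, where $a_i\neq0$ and $g_i(s_0,\Gamma,\Gamma')>0$. Then near $s_0$, $x-\Gamma$ is strictly decreasing if $a_i>0$ and strictly increasing if $a_i<0$.*

**Property 2.** *Let $I$ be a regular interval. Suppose that on each compact subinterval there is a $\delta>0$ such that all points $(s,x(s)+\delta)$ are admissible. Then $I$ consists of a $\beta$-phase followed by an $\alpha$-phase, either of which may be empty.*

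### B. Property of Switch Points

**Property 3.** *Under (A1)–(A3), with zero bound $Z$, there are at most $\tfrac92m^2Z$ switch points. For polynomial coefficients of degree at most $d$, where $d\ge1$, there are at most $18m^2d$.*

*Proof.* Let $E$ consist of $E_0$ and the zeros of all $D_{ij},N_{ij},T_{ij}$. Then $|E|\le mZ+3Z\binom m2$. We show that each component $I$ of $(0,1)\setminus E$ needs at most three phases. This gives at most $3|E|+2\le\frac92m^2Z$ switch points.

*Step 1: The case where $\alpha=\beta$ at some point $(s_0,x(s_0))$ with $s_0\in I$.*

Choose rows with $a_i>0>a_j$ and $f_i=f_j$ at that point. Along $x$ we have $f_j\le x'\le f_i$ almost everywhere, and

$$f_i-f_j=(D_{ij}x-N_{ij})/(a_ia_j).$$

If $D_{ij}\equiv0$, then $N_{ij}(s_0)=0$. Since $s_0\notin E$, we get $N_{ij}\equiv0$ and $f_i\equiv f_j$.

Otherwise $x-X_{ij}$ does not change sign on $I$ and vanishes at $s_0$. The two continuous bounds on $x'$ agree at $s_0$, so $x'(s_0)$ exists and equals their common value. It must also equal $X_{ij}'(s_0)$. By (3), $T_{ij}(s_0)=0$, and so $T_{ij}\equiv0$. Thus $X_{ij}$ solves both $X'=f_i$ and $X'=f_j$. It follows that $|(x-X_{ij})'|\le C|x-X_{ij}|$ locally, and Gronwall's inequality gives $x=X_{ij}$ on $I$.

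In both cases $\alpha=x'=\beta$ on $I$, so one phase suffices.

*Step 2: The case where $\alpha<\beta$ along $x$ throughout $I$.*

*Property 2* applies on each component of $\{x<V\}\cap I$. If $x$ touches no ceiling in $I$, we are done.

Suppose $x$ touches $V_k$ at $s_0\in I$. By *Property 1(b)*, $g_i(s_0,V_k,V_k')\le0$ for each row with $a_i\ne0$. Since $V_k=X_{ik}$, identity (3) shows that this inequality persists throughout $I$. Hence the minimum $V^*$ of the touched ceilings satisfies $\alpha(s,V^*)\le V^{*\prime}\le\beta(s,V^*)$ almost everywhere on $I$.

By ODE comparison, $x\ge V^*$ on a $\beta$-phase that starts on $V^*$, and also on an $\alpha$-phase that ends on $V^*$. So no component of $\{x<V\}\cap I$ has both ends in $I$. A component ending at a contact is a $\beta$-phase, and one starting at a contact is an $\alpha$-phase. The phases of $I$ are therefore $\beta$, $V$, $\alpha$, in this order, with some possibly empty. ∎

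### C. Properties of Torque Oscillation

**Property 4.** *Under (A1)–(A3), let $Z$ be a zero bound for the output $\tau$. Then*

$$\operatorname{cr}(\tau,\ell)\le70\Lambda\qquad\text{for every }\ell .$$

*If the rows and $\tau$ have polynomial coefficients of fixed degree, this is $O(m\log^*m)$.*

*Proof.* A finite strict alternation survives a small change of $\ell$, and only countably many levels are taken on sets of positive measure. We may therefore assume that $\{\tau=\ell\}$ has measure zero. Absorb $\ell$ into $c_0$ and put $w_0=(a_0,b_0,c_0)$. In Steps 1–4 we assume $a_0\not\equiv0$.

*Step 1: Straightening the output.*

Cut $(0,1)$ at $E_0$ and at the zeros of $a_0$ and of all $D_{0j},N_{0j},T_{0j}$. This makes at most $5mZ$ cuts. Between consecutive cuts define

$$\psi=\exp\int\frac{b_0}{a_0},\qquad y=\psi x+\int\frac{\psi c_0}{a_0},\qquad\text{so that}\quad y'=\frac{\psi\,\tau}{a_0}.$$

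The change of height is affine and increasing at each $s$. It preserves the form of (2) and *Properties 1(a), 1(b) and 2*. We keep the names $\alpha,\beta$ in the new coordinate. By the choice of level, $y$ is constant on no interval.

At slope $y'=0$, row $j$ reads $(D_{0j}x-N_{0j})/a_0\le0$. If $D_{0j}\equiv0$, this holds everywhere or nowhere between two cuts. Otherwise it is a lower bound $y\ge Y_j$ or an upper bound $y\le Y_j$, where $Y_j$ is the image of $X_{0j}$. Direct calculation gives

$$Y_j'=\frac{\psi T_{0j}}{D_{0j}^2},\qquad Y_j-Y_k=\frac{\psi a_0\Delta_{0jk}}{D_{0j}D_{0k}}. \tag{4}$$

Let $Y^-$ be the largest lower bound and $Y^+$ the least upper bound, with values $-\infty$ and $+\infty$ when absent. The *label* of each is the least index attaining it.

*Step 2: Cutting the path into cells.*

List the labels of $Y^-$ along the whole path, ignoring isolated points and merging equal neighbors. Between an occurrence of $j$ and one of $k$ there is a zero of $a_0$, $D_{0j}$, $D_{0k}$ or $\Delta_{0jk}$. Otherwise both rows would remain lower bounds in a fixed order, by (4). There are at most $4Z$ such zeros, so the list has length at most $\lambda=\lambda_{4Z}(m)$. The same holds for $Y^+$. In particular, fewer than $2\lambda$ pairs of labels occur together.

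Cut also wherever a label changes, and then at the isolated zeros of $Y^+-Y^-$. This adds at most $2\lambda+2\lambda Z$ cuts. Each new cut is a zero of some $\Delta_{0jk}$, so there are also at most $m^2Z$ of them. The total is at most $5mZ+4\Lambda\le9\Lambda$.

Call an open interval $J$ between consecutive cuts a *cell*. On a cell the labels are fixed. Each $Y_j'$, and also $Y^+-Y^-$, is either identically zero or never zero there.

*Step 3: The function $y$ has at most two local minimizers in a cell $J$.*

Let $\sigma$ be a local minimizer. Then $\alpha\le0\le\beta$ at $(\sigma,y(\sigma))$, since otherwise $y$ would be strictly monotone near $\sigma$. Hence, throughout $J$, slope zero satisfies (2) exactly at the heights in $[Y^-,Y^+]$.

The value $y(\sigma)$ cannot lie strictly between $Y^-$ and $Y^+$. If it did, we could choose nearby points on both sides with $y>y(\sigma)$. A horizontal segment slightly above $y(\sigma)$ would then contradict *Property 1(a)*. So $y(\sigma)=Y_j(\sigma)$ for one of the two labels $j$.

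Row $j$ is not a ceiling. Otherwise $Y_j\ge y$ would have a local minimum at $\sigma$, so $Y_j$ would be constant, and so would $y$ near $\sigma$. The reflection $s\mapsto-s$ exchanges the roles of $\alpha$ and $\beta$. We may therefore write row $j$ as

$$y'\le\kappa(s)(y-Y_j),$$

where $\kappa>0$ for the lower label and $\kappa<0$ for the upper label. There are three cases.

- If $Y_j'\equiv0$, Gronwall's inequality gives $y\le Y_j$ to the right of $\sigma$. Then $y$ is constant just to the right of $\sigma$, which is excluded.
- If $Y_j'>0$, then $y-Y_j$ decreases strictly near each of its zeros, by *Property 1(b)*. It has at most one zero in $J$.
- If $Y_j'<0$, then $y>Y_j$ just to the right of $\sigma$. For the upper label this forces $y'<0$ there, which is impossible.

Thus at most one minimizer lies on $Y^+$. It remains to count minimizers that lie on $Y^-$ but not on $Y^+$, when $(Y^-)'<0$. In that case $Y^-<Y^+$ throughout $J$.

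Let $I$ be the component of $\{y<Y^+\}\cap J$ containing such a minimizer $\sigma$. The admissible heights at $s$ form an interval containing both $y(s)$ and $[Y^-(s),Y^+(s)]$. So *Property 2* applies on $I$, including where $y<Y^-$.

Just to the right of $\sigma$ we have $Y^-<y<Y^+$, so $\alpha\le0$. If the $\alpha$-phase of $I$ began at or before $\sigma$, then $y$ would be constant there. Hence the $\beta$-phase extends from the left end of $I$ past $\sigma$.

On the graph of $Y^-$ we have $\beta=0>(Y^-)'$. So $y-Y^-$ has positive derivative at each of its zeros in the $\beta$-phase, and $y<Y^-$ on the part of $I$ left of $\sigma$. The left end of $I$ then cannot lie in $J$, since $y=Y^+$ would hold there. Thus $\sigma$ is the first zero of $y-Y^-$ in $J$, and it is unique.

*Step 4: Counting crossings.*

If $y'(s_1)<0<y'(s_2)$ with $s_1<s_2$ in a cell, then $y$ has a local minimizer in $(s_1,s_2)$. An alternating sequence therefore has at most six points in each cell. Allowing one more at each cut gives

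$$\operatorname{cr}(\tau,\ell)\le6(9\Lambda+1)+9\Lambda\le70\Lambda .$$

*Step 5: Outputs with $a_0\equiv0$.*

If also $b_0\equiv0$, there are at most $Z$ crossings. Otherwise put $\Gamma=-c_0/b_0$. Cut at $E_0$ and at the zeros of $b_0$ and of all $T_{0j},U_{0j}$, which makes at most $4mZ$ cuts.

The function $g_j(s,\Gamma,\Gamma')$ equals $a_jT_{0j}/D_{0j}^2$ if $a_j\not\equiv0$, and $U_{0j}/b_0$ otherwise. So it has constant sign between cuts. If $\Gamma$ satisfies (2) there, *Property 1(a)* forbids the sign pattern $+,-,+$ for $x-\Gamma$. If $\Gamma$ violates a ceiling, then $x<\Gamma$. If it violates another row, *Property 1(b)* allows at most one zero of $x-\Gamma$. Each interval thus contains at most three alternating points, and the bound follows. ∎

**Property 5.** *Assume (A1)–(A3), and let $Z$ be a zero bound for $\tau$ and for each output $g_i$.*

*(a) If $\tau$ takes values in an interval of length $R$, its total variation is at most $70\Lambda R$.*

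*(b) Each row is tight almost everywhere on at most $35\Lambda+1$ maximal closed intervals of positive length. Together these intervals cover $[0,1]$.*

*So the trajectory consists of $O(m\Lambda)$ arcs, each saturating one fixed constraint.*

*Proof.* (a) For $s_0<\dots<s_k$, the sum $\sum|\tau(s_{i+1})-\tau(s_i)|$ is the integral over $\ell$ of the number of consecutive values lying on opposite sides of $\ell$. For almost every $\ell$ that number is at most $\operatorname{cr}(\tau,\ell)$.

(b) Between two maximal intervals of row $i$, we have $g_i<0$ on a set of positive measure. So $k$ such intervals give $2(k-1)$ crossings of a small negative level, and $k\le35\Lambda+1$.

By *Property 3*, every open interval contains a regular subinterval lying in one phase. There $x$ is $C^1$ or equals $V$. The subinterval is then covered by finitely many relatively closed sets $\{g_i=0\}$, one of which has interior. Hence the finitely many closed intervals have dense union, and they cover $[0,1]$. ∎

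*Remark 1.* For spline paths the bounds apply to each piece, because the restriction of $x$ is the greatest profile for its own end values.

*Remark 2.* Consider a serial arm with $n$ revolute joints and constant torque and speed limits, on a regular path where each $\tan(q_i/2)$ is a polynomial of degree at most $k$. The dynamic coefficients have trigonometric degree at most two in each angle. Multiplying the rows by $\prod_i(1+\tan^2(q_i/2))^4$ gives polynomials of degree $O(nk)$. If the path is traversable, there are therefore $O(n^3k)$ switch points.

*Remark 3.* The almost linear bound fails if terms linear in $\dot s$, such as viscous friction, are allowed. On $[0,4n]$, with $x=1$ at both ends, impose

$$|x'|\le2,\qquad x\le1+(s-4k)^2\quad(0\le k\le n),\qquad x'\le1+M(\sqrt x-v_j)^2\quad(1\le j\le n).$$

Take distinct $v_j\in(\sqrt2,\sqrt3)$ and $M$ large. On each $[4k,4k+4]$, the greatest profile follows the ceiling to $x=2$ and then accelerates maximally at least to $x=3$. Its slope is $1$ at each speed $v_j$ and is $2$ midway between consecutive ones. So $2n+3$ constraints produce at least $n^2$ crossings of $x'=3/2$.

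## IV. Worst-case Results

**Property 6.** *Let $n\ge3$ and $r\ge1$. For $n$ decoupled joints with limits $|\ddot q_i|\le1$, there are a polynomial path of degree at most $4r+2$ and positive end speeds such that (A1)–(A3) hold and:*

*(a) There are no zero-inertia points, and there are at least $\lfloor(n-1)^2/4\rfloor\,r$ switch points between $\alpha$-phases and $\beta$-phases.*

*(b) Each of $\lceil n/2\rceil$ joint accelerations crosses every level in $[-\frac23,\frac13]$ at least $2(\lfloor n/2\rfloor r-1)$ times.*

Here $m=2n$, and the coefficients have degree at most $4r+1$. Taking $n=\lfloor m/2\rfloor$ and $r=\lfloor(d-1)/4\rfloor$, and repeating a row if $m$ is odd, gives the lower bounds stated in Section I.

We use $n_1=\lceil n/2\rceil$ *braking* joints and $n_2=\lfloor n/2\rfloor$ *driving* joints. Each driving joint creates $r$ bottlenecks, and every braking joint takes part in every bottleneck.

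### A. Model

*A reference curve.* Fix disjoint sets $G_1,\dots,G_{n_2}\subset(0,1)$ of $r$ points each, with union $G$. For $\gamma\in G$, the equation $v+1=(\eta+sv)^2$ determines $v=v(s,\eta)$ near $(s,\eta,v)=(\gamma,\gamma,-1)$. For small $\mu\ge0$, solve near $\gamma$

$$\eta'=2(v-\mu),\qquad\eta(\gamma)=\gamma .$$

The function $W=\eta+sv$ satisfies $W(\gamma)=0$. Since $v'=2WW'$ vanishes at $\gamma$, we have $W'(\gamma)=-3-2\mu$.

For $\mu=0$ these local solutions have $\eta'=-2+2W^2$, and the chords between the points $(\gamma,\gamma)$ have slope $1$. They therefore extend to a smooth $\eta$ on $[0,1]$ with $|\eta'|<2$ off $G$. Using cutoffs near $G$, extend this to a family, smooth in $(s,\mu)$, that agrees with the local solutions near $G$.

Define $v=\eta'/2+\mu$ and $W=\eta+sv$ on all of $[0,1]$. There are a fixed union $\mathcal N$ of disjoint intervals around the points of $G$ and a $\delta_0>0$ such that, for all small $\mu$,

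$$v+1=W^2\ \text{ and }\ W'\le-2\ \text{ on }\mathcal N,\qquad v+1\ge\delta_0\ \text{ off }\mathcal N,\qquad v\le1-\delta_0\ \text{ on }[0,1]. \tag{5}$$

Put $\bar x=1+\varepsilon\eta$.

*Driving joints.* Let $\Pi_k=\prod_{\gamma\in G_k}(s-\gamma)^4$. Joint $k$ has path derivative

$$P_k=1+s-\varepsilon R_k,\qquad R_k(0)=0,\qquad R_k'=H_k+M\Pi_k,\qquad\deg H_k<4r .$$

Define its slack $S_k=1-\varepsilon vP_k-\bar xP_k'$. Then $S_k=\varepsilon F_k$, where

$$F_k=R_k'-\eta-(1+s)v+\varepsilon(vR_k+\eta R_k').$$

Choose $H_k$ so that $F_k$ and its first three derivatives vanish on $G_k$. This is a square linear system. At $\varepsilon=0$ it is Hermite interpolation, with a unique solution independent of $M$. Fix $M$ so large that $F_k/\Pi_k\ge2$ at $\varepsilon=\mu=0$.

For small $(\varepsilon,\mu)$ the solution $H_k$ varies smoothly. By Taylor's formula, $F_k/\Pi_k$ is continuous in $(s,\varepsilon,\mu)$. We can thus fix $\varepsilon>0$ so that, for all small $\mu$,

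$$0\le S_k\le\min\{1,C\Pi_k\},\qquad \bar x,\ P_k,\ P_k'\in[\tfrac12,3]. \tag{6}$$

*Braking joints.* Let $h>0$ be small, and set $\mu=h^8$ and $t_j=jh^3$ for $1\le j\le n_1$. All constants below are independent of $h$. Joint $j$ has path derivative $Q_j/A_j$, where

$$Q_j=1-2t_js,\qquad A_j=\varepsilon(1+t_j^2)+2t_j .$$

Define its slack

$$B_j=A_j+\varepsilon vQ_j+\bar xQ_j'=\varepsilon(v+1-2t_jW+t_j^2).$$

By (5), $B_j=\varepsilon(W-t_j)^2$ on $\mathcal N$, and $B_j\ge\varepsilon\delta_0/2$ off $\mathcal N$. Also $2A_j-B_j\ge\varepsilon\delta_0/2$ everywhere.

Prescribe the end values $\bar x(0)$ and $\bar x(1)$. All path derivatives are positive polynomials, so (A1) and (A2) hold and there are no zero-inertia points. Recall that $\ddot q=q'x'/2+q''x$. With $z=x-\bar x$ and $\nu=z'/2-\varepsilon\mu$, the acceleration limits are exactly

$$S_k-2\le P_k\nu+P_k'z\le S_k, \tag{7}$$

$$-B_j\le Q_j\nu-2t_jz\le2A_j-B_j. \tag{8}$$

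### B. Proof of Property 6

Near each $\gamma\in G$ there are $n_1$ points where $W$ takes the values $t_1,\dots,t_{n_1}$. Call them *gates*. They lie within $O(h^3)$ of $\gamma$, and their spacing is $\Theta(h^3)$. Let $\rho(s)$ be the distance to the nearest gate. By (5), $B_j\ge4\varepsilon\rho^2$ on $\mathcal N$.

*Step 1: A feasible profile.* Set

$$z_0(s)=-2\varepsilon\mu\sum_{\text{gates }\sigma}\max\{0,\ 2h^4-|s-\sigma+h^4|\}.$$

The supports are disjoint, so $-4\varepsilon h^{12}\le z_0\le0$. The corresponding $\nu$ lies in $[-2\varepsilon\mu,0]$ and vanishes where $\rho<h^4$.

The right inequality of (7) holds because $\nu,z_0\le0$. The left inequality of (8) holds because $B_j\ge0$ everywhere and $B_j\ge4\varepsilon\mu$ where $\rho\ge h^4$. The other two inequalities have a fixed margin.

So $\bar x+z_0$ is a positive profile, and (A3) holds. By *Property 1*, the optimum satisfies $z\ge-4\varepsilon h^{12}$.

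*Step 2: The optimum is pinned at each gate.* Let $\gamma\in G_k$, and consider its gate $\sigma$ with $W=t_j$. Eliminating $\nu$ from (7) and (8), and using continuity and $B_j(\sigma)=0$, gives

$$\Big(\frac{2t_j}{Q_j}+\frac{P_k'}{P_k}\Big)z\le\frac{S_k}{P_k}\qquad\text{at }\sigma .$$

By (6), $S_k(\sigma)=O(h^{12})$. Together with Step 1, this gives

$$z(\sigma)=O(h^{12})\qquad\text{at every gate}. \tag{9}$$

*Step 3: There is a switch point between neighboring gates.* Let $K$ be the interval between two neighboring gates of $\gamma$. On $K$ we have $B_j=O(h^6)$ and $S_k=O(h^{12})$. So (7) and (8) give $|z'|\le C(h^6+|z|)$. By (9) and Gronwall's inequality, $z=O(h^9)$ on $K$.

Suppose $K$ were a $\beta$-phase. Every upper bound on $\nu$ in (7) and (8) is at least $-C|z|$, so

$$z'\ge2\varepsilon h^8-O(h^9).$$

Then $z$ would rise by $\Omega(h^{11})$ across $K$, contradicting (9).

Suppose $K$ were an $\alpha$-phase. Every lower bound on $\nu$ is at most $-4\varepsilon\rho^2+C|z|$, so

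$$z'\le-8\varepsilon\rho^2+O(h^8).$$

Then $z$ would fall by $\Omega(h^9)$ across $K$, again contradicting (9).

There are no ceilings, so the interior of $K$ contains a switch point between an $\alpha$-phase and a $\beta$-phase. The number of intervals $K$ is $(n_1-1)n_2r=\lfloor(n-1)^2/4\rfloor r$. This proves (a).

*Step 4: The accelerations make large swings.* The limits of a driving joint bound $x$ and $x'$ uniformly in $h$. As $h\to0$, each braking joint therefore has acceleration $x'/(2\varepsilon)+o(1)$, uniformly in $s$. On each $K$ this equals $v+\nu/\varepsilon+o(1)=-1+o(1)$.

At the gates of $\gamma$ we have $x=1+\varepsilon\gamma+o(1)$. So between consecutive groups of gates the mean of $x'$ is $\varepsilon+o(1)$, and the acceleration reaches at least $\frac12-o(1)$. There are $n_2r$ groups, which proves (b). ∎

*Remark 4.* Implementations of *NI* typically examine all pairs of constraints [8]. *Property 6* shows that any method listing the exact switch points needs quadratic time in the worst case.

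## V. Conclusion

For the standard constraints (1) with polynomial coefficients, the worst-case number of switch points has order $m^2d$ when $m\ge6$ and $d\ge5$. For fixed degree, the oscillation and relative total variation of each torque are almost linear in $m$. This gives a quantitative form to the expectation in [10] that time-optimal path following does not chatter severely.

Two questions remain open. The upper and lower oscillation bounds differ by a slowly growing factor for fixed $d$, and by more when $m$ and $d$ grow together. Also, the quadratic example needs paths of degree six, so it does not settle the order for cubic or quintic paths under acceleration limits.

## Appendix

### A. Proof of Property 1

By (A2) and compactness, every profile satisfies $|x'|\le C(1+x)$. So profiles are uniformly bounded and uniformly Lipschitz. The constraints are linear, so they pass to uniform limits, along which the derivatives converge weakly. The maximum of two profiles is a profile, since its value and derivative agree almost everywhere with those of one of them.

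Using a countable dense set of points, choose an increasing sequence of profiles that converges to the pointwise supremum. The convergence is uniform, so the supremum is a profile. It has finite time by (A3), and any other profile takes strictly longer.

For (a), replacing $x$ by $\max\{x,z\}$ on $[s_1,s_2]$ gives a profile, so $z\le x$. For (b), almost everywhere near $s_0$,

$$a_i(x-\Gamma)'\le-g_i(s,\Gamma,\Gamma')-b_i(x-\Gamma)<0 .\qquad∎$$

### B. Proof of Property 2

Fix $s_0\in I$. We claim that $x'=\beta$ almost everywhere in $I$ to the left of $s_0$, or $x'=\alpha$ almost everywhere in $I$ to the right. The property then follows by splitting $I$ at the supremum of the points where the first alternative holds.

Suppose both alternatives fail. They already fail within a compact interval $[s_1,s_2]\subset I$ around $s_0$. Write $x'=\alpha+\theta(\beta-\alpha)$ along $x$, with $\theta(s)\in[0,1]$ measurable. Consider the equation

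$$z'=\alpha(s,z)+\vartheta(s)\big(\beta(s,z)-\alpha(s,z)\big).$$

Let $z_1$ solve it with $\vartheta=\theta+\varepsilon(1-\theta)$ and $z_1(s_1)=x(s_1)$. Let $z_2$ solve it with $\vartheta=(1-\varepsilon)\theta$ and $z_2(s_2)=x(s_2)$. The right side is Lipschitz in $z$, so there are uniformly bounded functions $\kappa_1,\kappa_2$ with

$$(z_1-x)'=\kappa_1(z_1-x)+\varepsilon(\beta(s,x)-x'),$$

$$(z_2-x)'=\kappa_2(z_2-x)-\varepsilon(x'-\alpha(s,x)).$$

Hence $0\le z_i-x\le C\varepsilon$ on $[s_1,s_2]$, and $z_i(s_0)>x(s_0)$ for $i=1,2$. For small $\varepsilon$ both curves lie between $x$ and $x+\delta$. They are then admissible and satisfy (2). Their minimum equals $x$ at both ends and exceeds it at $s_0$, contradicting *Property 1(a)*. ∎
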